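# Degenerate Diffusion Models That Remember Their Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression methods for conditioning a degenerate diffusion on its endpoint presuppose that the endpoint leaves the path undetermined. We ask whether the endpoint can instead determine the whole path almost surely. For kinetic equations in $\mathbb R^d\times\mathbb R^d$, $d\ge2$, satisfying a uniform weak Hörmander condition, the answer changes at Hölder exponent $1/3$. Above it, conditioning is always an absolutely continuous change of measure before the terminal time. Below it, a Baire-generic drift gives a pathwise unique Markov diffusion whose endpoint determines the entire driving Brownian path. Its bridges are then Dirac masses, and no control produces them. For general equations the dividing line is Lipschitz continuity: the phenomenon occurs for every Hölder exponent below one, and never for Lipschitz coefficients.

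## 1 Introduction

Diffusion bridges are used to sample rare transitions and to guide generative models. The drift that produces a bridge is often learned from simulated trajectories of the unconditioned process (Pidstrigach et al., 2025).

Let $B$ be a Brownian motion in $\mathbb R^d$, let $X$ solve the stochastic differential equation (SDE)

$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dB_t,\qquad X_0=x_0\in\mathbb R^n,\tag{1}$$

and let $Y=G(X_T)$. Aydın and Başar (2026) show that the minimum-energy control conditioning $X$ on $Y=y$ is the limit, as $\varepsilon\downarrow0$, of the regression functions

$$u_\varepsilon(t,X_t,Y)=\mathbb E\Big[\frac{B_{t+\varepsilon}-B_t}{\varepsilon}\,\Big|\,X_t,Y\Big].\tag{2}$$

They allow any degeneracy and any bounded Borel coefficients, provided that (1) is well posed and Markov. Their remaining hypothesis, Assumption 2, concerns $\mathbb P^y=\mathbb P(\,\cdot\mid Y=y)$. It requires that

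$$\mathbb P^y\ll\mathbb P\ \text{ on }\ \sigma\{X_s:s\le t\}\qquad\text{for a.e. }y\text{ and all }t<T,\tag{AC}$$

with a square-integrable density.

Condition (AC) limits what the endpoint can reveal about the past. We ask whether an equation of this kind can violate it in the strongest possible way.

**Definition 1 (Total recall).** A non-deterministic solution of (1) has *total recall* if there is a Borel map $\Gamma$ such that $X_{[0,T]}=\Gamma(X_T)$ almost surely.

One might expect this to be impossible when the noise reaches every coordinate, since new noise should blur whatever the state has stored. We show that a Hölder drift can prevent the blurring, and that for a generic drift it does.

## 2 Related Work and Contributions

### 2.1 Related Work

Condition (AC) is the hypothesis of Jacod (1985) on initial enlargement of filtrations; see also Baudoin (2002). Density assumptions play a similar role in time reversal (Haussmann and Pardoux, 1986).

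The closest results concern kinetic SDEs with Hölder drift. Chaudru de Raynal (2016) and Chaudru de Raynal and Menozzi (2017) prove weak well-posedness when the degenerate drift has exponent above $1/3$ in the degenerate variable. Density estimates in this range appear in the latter work and in Chaudru de Raynal et al. (2022). The counterexamples of the first two papers below $1/3$ are of Peano type and show that uniqueness can fail. They leave open whether a *well-posed* equation in that range still smooths.

Singular transition probabilities are known for elliptic equations with a merely continuous diffusion coefficient (Fabes and Kenig, 1981), but singularity is much weaker than total recall. The recent examples of Hess-Childs and Rowan (2026) exhibit a different defect, in which the noise does not determine the solution. We know of no earlier example of total recall for a well-posed Brownian SDE.

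Several of our tools are borrowed. Generic uniqueness goes back to Orlicz (1932); for SDEs see Bahlali et al. (1998). Simulating a discrete machine by an ODE that alternates rounding and updating is an idea from analog computation (Branicky, 1995). Our density argument follows Fournier and Printems (2010), Debussche and Romito (2014) and Romito (2017), and uses an estimate of Davie (2007). The Lipschitz obstruction uses divergence-free fields tangent to level sets, as Alberti et al. (2014) do in the plane.

### 2.2 Contributions

1. For kinetic equations with $d\ge2$, total recall is generic below exponent $1/3$ (Theorem 1), while (AC) always holds above it (Theorem 2).
2. For general equations, total recall occurs for every Hölder exponent below one (Theorem 3) and never for Lipschitz coefficients (Theorem 4).
3. In these examples the regression (2) attains zero loss and diverges, the transition probabilities are singular, and the time reversal is not a semimartingale (Section 5).

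## 3 Notation

We write $\mathcal F_t(X)=\sigma\{X_s:s\le t\}$, and $\mathcal L(\cdot)$ denotes a law. For $d\le k$, the map $A:\mathbb R^d\to\mathbb R^k$ is the inclusion into the first $d$ coordinates. Matrices carry the operator norm.

Let $\mathcal E$ be the space of bounded continuous maps $F:[0,T]\times\mathbb R^d\times\mathbb R^k\to\mathbb R^k$ such that $\nabla_xF$ is bounded and continuous and $F(t,x,\cdot)$ is Lipschitz, uniformly in $(t,x)$. For $0<\alpha<1$, let $\mathcal B_\alpha$ be the completion of $\mathcal E$ under

$$\|F\|_\alpha=\|F\|_\infty+\|\nabla_xF\|_\infty+\sup_{t,\,x,\,z\ne z'}\frac{|F(t,x,z)-F(t,x,z')|}{|z-z'|^\alpha}.$$

Set $\mathcal U_\alpha=\{F\in\mathcal B_\alpha:\|\nabla_xF\|_\infty<1\}$. A property is *generic* if it holds on a countable intersection of dense open subsets of $\mathcal U_\alpha$. By Baire's theorem, such an intersection is dense.

## 4 Total Recall for Degenerate Diffusions

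This section states the main results. The mechanism behind the examples is described in Section 6, and the proofs are in the appendices.

Take $k=d$, and let $X=(\xi,Z)$ solve the kinetic equation

$$d\xi_t=dB_t,\qquad dZ_t=\big(\xi_t+F(t,\xi_t,Z_t)\big)\,dt,\qquad X_0=0.\tag{3}$$

For $F=0$ this is Kolmogorov's example. For every $F\in\mathcal U_\alpha$, the matrix $I+\nabla_xF$ stays in a compact convex set of invertible matrices. Hence the weak Hörmander condition holds uniformly.

**Theorem 1 (Generic recall below $1/3$).** *Let $d\ge2$ and $0<\alpha<1/3$. For generic $F\in\mathcal U_\alpha$, equation (3) has a pathwise unique strong solution, this solution is a Markov process, and it has total recall.*

**Theorem 2 (Forgetting above $1/3$).** *Let $d\ge1$, $1/3<\alpha<1$ and $\lambda<1$. Let $F$ be bounded and Borel, with*

$$|F(t,x,z)-F(t,x',z')|\le\lambda|x-x'|+C|z-z'|^\alpha.$$

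*For every weak solution of (3) and every $t<T$, the conditional law of $X_T$ given $\mathcal F_t(X)$ is almost surely absolutely continuous. Consequently, (AC) holds for every Borel map $G$. In particular, no $F\in\mathcal U_\alpha$ gives total recall.*

**Remark 1.** In Theorem 1, $\|F\|_\alpha$ can be arbitrarily small. One can also require $\nabla_xF$ to be Hölder continuous in $x$ (Remark 2). The examples then satisfy every hypothesis of Chaudru de Raynal and Menozzi (2017) except the lower bound on the exponent. Theorem 2 is close to their density result, but it needs no continuity of $\nabla_xF$.

Outside the kinetic class, the threshold rises to one.

**Theorem 3 (Recall for every Hölder exponent).** *For each $\alpha\in(0,1)$ there is an equation (1), with $d=1$ and $n=O((1-\alpha)^{-2})$, having the following properties. The coefficient $\sigma$ is constant. The drift is bounded, continuous, and $\alpha$-Hölder in space uniformly in time. The solution is strong, pathwise unique and Markov, its first coordinate is $B$, and it has total recall.*

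These equations satisfy Assumptions 1 and 3 of Aydın and Başar (2026) as stated.

**Theorem 4 (No recall for Lipschitz coefficients).** *Let $b$ and $\sigma$ be Borel and Lipschitz in space uniformly in time, with $b(\cdot,0)$ and $\sigma(\cdot,0)$ bounded. Then the solution of (1) does not have total recall.*

Theorem 4 assumes no rank or bracket condition. It excludes almost sure recall, and it does not assert (AC).

## 5 Applications

Let $X$ be a diffusion from Theorem 1 or Theorem 3, and take $Y=X_T$. Since $\sigma$ is injective, the projected and unprojected regression targets of Aydın and Başar (2026) coincide.

### 5.1 Bridges and Regression Losses

**Corollary 1.** *For a.e. $y$, the law of $X$ under $\mathbb P^y$ is a Dirac mass. For every $r\in(0,T)$, its restriction to $[0,r]$ is singular to the unconditioned law and is not the law of a semimartingale. Moreover,*

$$u_\varepsilon(t,X_t,Y)=\frac{B_{t+\varepsilon}-B_t}{\varepsilon}.$$

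*Hence the population regression loss is zero, and $\int_0^r|u_\varepsilon|^2dt\to\infty$ almost surely as $\varepsilon\downarrow0$.*

*Proof.* The conditioned law is $\delta_{\Gamma(y)}$. It is singular because Wiener measure has no atoms. The Brownian component of $\Gamma(y)$ has infinite variation on $[0,r]$, whereas a deterministic semimartingale has finite variation. The target in (2) is a function of $Y$, so it equals its conditional expectation. Finally, difference quotients that are bounded in $L^2(0,r)$ along a sequence would put the Brownian path in $H^1(0,r)$. ∎

Thus no added drift realizes these bridges, and a vanishing population loss does not certify that a control has been learned.

### 5.2 Transition Probabilities and Time Reversal

**Corollary 2.** *Let $0<t<T$. Then $X_{[0,t]}$ is almost surely a function of $X_t$. For $\mathcal L(X_t)$-a.e. $x$, the law $\mathcal L(X_T\mid X_t=x)$ is singular to Lebesgue measure. The process $(X_{T-s})_{s\le t}$ is not a semimartingale.*

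*Proof.* For $E\in\mathcal F_t(X)$, the Markov property gives $\mathbb P(E\mid X_t)=\mathbb P(E\mid X_t,X_T)=\mathbf 1_E$. This proves the first claim.

Next, write $X_t=f(X_T)$. For a.e. $x$, the transition law is carried by $f^{-1}(x)$. Only countably many of these disjoint sets have positive volume, and $\mathcal L(X_t)$ has no atoms.

Finally, the reversed process is measurable with respect to its initial value and has infinite variation. ∎

## 6 Recording an Input with an Ordinary Differential Equation

Theorems 1 and 3 follow from one statement about the equation

$$\dot Z_t=A\xi_t+F(t,\xi_t,Z_t),\qquad Z_0=0\in\mathbb R^k,\tag{4}$$

in which the input $\xi$ need not be Markov or Gaussian.

**Assumption 1 (Input and dimensions).** The random path $\xi:(-\infty,T]\to\mathbb R^d$ vanishes for $t\le0$ and is almost surely of class $C^\beta$, where $\beta>0$ is not an integer. Put $m=\lceil\beta\rceil$. There is $\theta\in(0,1]$ such that

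$$\alpha(1+\beta+5\theta)<\beta.$$

Moreover, $k\ge\max(d,2)$. If $m\ge2$, then also $(k-1)\theta>3\beta(md+1)$.

**Theorem 5.** *Under Assumption 1, a generic $F\in\mathcal U_\alpha$ has the following properties.*

1. *For every continuous input and every initial time and state, the differential equation in (4) has exactly one solution. It depends continuously on the input and the initial state.*
2. *The path $\xi$ is almost surely a Borel function of $(\xi_T,Z_T)$.*

The main step is to record the input to a fixed precision with a Lipschitz field.

**Definition 2 (Recorder).** A field $F\in\mathcal E\cap\mathcal U_\alpha$ is a *$\delta$-recorder with resolution $\varrho>0$* if there is a Borel set $E$ of paths such that $\mathbb P(\xi\in E)>1-\delta$ and, for all $\xi,\tilde\xi\in E$,

$$|(\xi_T,Z_T)-(\tilde\xi_T,\tilde Z_T)|\le\varrho\quad\Longrightarrow\quad\|\xi-\tilde\xi\|_\infty\le\delta.$$

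**Proposition 1.** *Under Assumption 1, the $\delta$-recorders are dense in $\mathcal U_\alpha$ for every $\delta>0$.*

Both results are proved in Appendix A. The idea is as follows. Over a time $h$, the input can be predicted to within $h^\beta$. A force of that size can therefore hold $Z$ in a thin tube, and the tube occupied serves as memory. At each step we release $Z$ briefly, read the input from its displacement, and steer it into the tube that represents the updated memory.

Tubes of width nearly $h^{1+\beta}$ can be kept apart. The Hölder cost is therefore about $h^{\beta-\alpha(1+\beta)}$. Letting $\beta\uparrow1/2$ gives the exponent $1/3$.

## 7 Conclusion

Well-posedness, the Markov property and the weak Hörmander condition together do not ensure that a diffusion can be conditioned on its endpoint by a control. The critical Hölder exponent for total recall is $1/3$ for kinetic equations with $d\ge2$, and it is $1$ when the structure and the dimension are unrestricted.

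Our drifts depend on time and are only continuous in that variable. We leave open the endpoint $\alpha=1/3$, the case $d=1$ of Theorem 1, and the best exponent in each fixed dimension.

## 8 Impact Statement

This work is theoretical. It shows that the final state of a noisy system may disclose its full history, which is relevant when injected noise is relied on for privacy.

## Appendix A. Proofs of the Results in Section 6

### A.1 Proof of Proposition 1

Notation introduced in this proof is local to it. Fix $F\in\mathcal E\cap\mathcal U_\alpha$ and $\delta>0$. Put $V=Ax+F$ and $\lambda=\|\nabla_xF\|_\infty<1$. We construct an arbitrarily small $U\in\mathcal E$ such that $F+U$ is a $\delta$-recorder.

Let $\mathcal K$ be the set of paths that vanish for $t\le0$ and have $C^\beta$ norm at most $R$. Choose $R$ so that $\mathbb P(\xi\in\mathcal K)>1-\delta/2$. Choose $J_0$ so that paths in $\mathcal K$ oscillate by at most $\delta/4$ over a time $T/J_0$.

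Let $J$ be a large multiple of $J_0$, and put $h=T/J$ and $t_j=jh$. Define

$$\eta=h^\beta,\quad \ell=h\eta,\quad \mu=h^\theta,\quad \rho=\mu\ell,\quad s=\mu^5\ell,\quad w=\mu^{-1/(4d+4)}\eta.$$

Thus $s\ll\rho\ll\ell\ll\eta\ll w$ as $h\to0$. All assertions below are for small $h$. Constants do not depend on $h$, $j$, the path in $\mathcal K$, or the states and offsets chosen below. Ties are broken by a fixed rule.

**Step 1: States.** A state of level $j$ is a tuple $v=(p;q_{j-m},\dots,q_{j-1};c)$ with the following entries.

- The position is $p\in\ell\mathbb Z^k$.
- The readings are $q_i\in\eta\mathbb Z^d$, with $|q_i|\le R+1$.
- The archive $c$ is a list of at most $J_0$ points of a fixed finite $\delta/8$-net of the ball of radius $R+1$.

The number of possible archives does not depend on $h$.

Let $\pi_v$ be the polynomial of degree less than $m$ with $\pi_v(t_i)=q_i$. On $I_j=[t_{j-1},t_{j+1}]\cap[0,T]$, define

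$$\dot\psi_v=V(t,\pi_v,\psi_v),\qquad\psi_v(t_j)=p,\qquad\phi_v=\psi_v+g_v.$$

The constant offset $g_v$, with $|g_v|\le\ell$, is chosen in Step 3.

Put $K=5\sqrt k/(1-\lambda)$. Call $v$ *accurate* for $\xi\in\mathcal K$ if $|q_i-\xi(t_i)|\le K\eta$ for each of its readings. In that case, the difference between $\pi_v$ and the Taylor polynomial of $\xi$ at $t_j$ of degree $m-1$ is $O(\eta)$ at the $m$ nodes. On $I_j$ this difference is therefore $O(\eta)$, with derivative $O(\eta/h)$. Consequently,

$$|\xi-\pi_v|\le C\eta\ \text{ on }I_j,\qquad \operatorname*{osc}_{[t_j,\,t_j+\mu h]}(\xi-\pi_v)=o(\eta)\quad(j<J).\tag{5}$$

In particular, there is $C_1$ such that, for accurate $v$,

$$|V(t,\xi_t,z)-\dot\psi_v(t)|\le C_1\eta\qquad\text{if }t\in I_j\text{ and }|z-\psi_v(t)|\le\eta.\tag{6}$$

Set $M=C_1+2+\sqrt k$.

**Step 2: Transitions.** At level $0$ we use one state, with zero position, zero readings, empty archive and $g_v=0$. It is accurate for every path in $\mathcal K$.

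Suppose that the finitely many states of level $j<J$ are given. Let $\omega_j\in[0,\rho)^k$ be a shift, to be chosen in Step 5. Define

$$\Psi_v(\zeta)=\int_{t_j}^{t_j+\mu h}\big[V(t,\pi_v+\zeta,\psi_v)-V(t,\pi_v,\psi_v)\big]\,dt.$$

Since $A$ is an isometry,

$$(1-\lambda)\mu h|\zeta-\zeta'|\le|\Psi_v(\zeta)-\Psi_v(\zeta')|\le2\mu h|\zeta-\zeta'|.\tag{7}$$

For $y\in\omega_j+\rho\mathbb Z^k$ with $|y|\le M\rho$, define the successor $v'$ of $(v,y)$ as follows.

- Its position is the point of $\ell\mathbb Z^k$ nearest to $\psi_v(t_{j+1})$.
- The oldest reading is dropped. The new reading $q_j$ minimizes $|y-\Psi_v(q-\pi_v(t_j))|$ over $q\in\eta\mathbb Z^d$ with $|q|\le R+1$.
- If $j$ is a multiple of $J/J_0$, the net point nearest to $q_j$ is appended to the archive.

Call $e=(v,y)$ an *edge* if both $v$ and $v'$ are accurate for some one path in $\mathcal K$. The states of level $j+1$ are the successors of edges.

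For an edge, (5) and Gronwall's lemma give $|\psi_v-\psi_{v'}|\le C\ell$ and $|\dot\psi_v-\dot\psi_{v'}|\le C\eta$ on $[t_j,t_{j+1}]$. Let $\tau(t)$ increase linearly from $0$ to $1$ on the middle third of this interval. On that third, set

$$\gamma_e=(1-\tau)(\phi_v+y)+\tau(\phi_{v'}+g_e),\qquad |g_e|\le\rho.$$

Whatever the offsets, there is $C_2$ such that

$$|\gamma_e-\psi_v|\le C_2\ell,\qquad|\dot\gamma_e-\dot\psi_v|\le C_2\eta,\qquad|\gamma_e-\phi_v-y|\le C_2\tau\ell.\tag{8}$$

**Step 3: Separation.** Two states of level $j$ are *rivals* if $|\pi_v-\pi_{\tilde v}|\le4w$ somewhere on $I_j$. Every state is its own rival. We claim that the offsets can be chosen so that

$$|\phi_v-\phi_{\tilde v}|\ge5M\rho\quad\text{on }I_j,\text{ for distinct rivals},\tag{9}$$

$$|\gamma_e-\gamma_{\tilde e}|\ge8s\quad\text{for distinct edges leaving rival states}.\tag{10}$$

Put $N=\mu^{-1/4}$ if $m=1$, and $N=\eta^{-md-1}$ if $m\ge2$. By Assumption 1,

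$$N^3\mu^{k-1}\to0.\tag{11}$$

The rivals $\tilde v$ of $v$ have at most $N$ different combinations of readings and archive, and they satisfy $|\pi_v-\pi_{\tilde v}|\le N\eta$ on $I_j$. For $m=1$, this holds because the polynomials are constant and $N=(w/\eta)^{d+1}$. For $m\ge2$, there are only $C\eta^{-md}$ combinations in total, and $|\pi_v|\le C$ on $I_j$.

Call a rival $\tilde v$ a *neighbor* of $v$ if $|\psi_v-\psi_{\tilde v}|\le(2C_2+3)\ell$ somewhere on $I_j$. For rivals that are not neighbors, (9) and (10) are automatic. For neighbors, Gronwall's lemma gives

$$|\dot\psi_v-\dot\psi_{\tilde v}|\le CN\eta\quad\text{on }I_j.\tag{12}$$

Each state has at most $CN^2$ neighbors. To see this, fix the readings and archive of a rival $\tilde v$. Let $\Phi_t$ be the flow of $V(t,\pi_{\tilde v},\cdot)$ from time $t_j$. Both $\Phi_t$ and its inverse are $2$-Lipschitz. The curve $\psi_v$ solves the same equation up to an error $2N\eta$, so $t\mapsto\Phi_t^{-1}(\psi_v(t))$ has length at most $CN\ell$. The position of a neighbor lies within $C\ell$ of this curve, which leaves at most $CN$ lattice points.

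Choose the $g_v$ of a given level one at a time. For (9), each neighbor already placed excludes the $5M\rho$-neighborhood of a curve of length at most $CN\ell$. The total excluded volume is at most

$$CN^2\cdot N\ell\rho^{k-1}=CN^3\mu^{k-1}\ell^k.$$

By (11), an admissible $g_v$ remains in the ball of radius $\ell$.

Once the offsets of levels $j$ and $j+1$ are fixed, choose the $g_e$ one at a time. For distinct edges leaving rivals, the curves $\phi_v+y$ and $\phi_{\tilde v}+\tilde y$ are at least $\rho$ apart. By (8), inequality (10) therefore holds while $\tau\le\mu/(4C_2)$.

For the remaining times, (8) and (12) show that it suffices to ensure distance $9s$ on a grid of $CN\ell/s=CN\mu^{-5}$ times. Each grid time and each earlier edge exclude, for $g_e$, a ball of radius at most $Cs/\mu=C\mu^3\rho$. Every state has boundedly many outgoing edges, so only $CN^2$ edges matter. The excluded fraction of the ball of radius $\rho$ is at most

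$$CN^3\mu^{3k-5}\le CN^3\mu^{k-1}\to0,$$

where we used $k\ge2$. This proves the claim.

**Step 4: The perturbation.** Put $a=10(C_1+C_2)\eta$ and $\kappa=4a/\rho$. In each dimension, let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on the unit ball and supported in the open ball of radius two. Define

$$\chi_v(t,x)=\chi\Big(\frac{x-\pi_v(t)}{w}\Big),\qquad H(r)=-\frac{a\,r}{\max(|r|,s)}.$$

Let $S$ be the odd $\rho$-periodic function with

$$S(u)=\begin{cases}-a\min(1,\sqrt k\,u/s),&0\le u\le\rho/4,\\ \kappa(u-\rho/2),&\rho/4\le u\le\rho/2.\end{cases}$$

We apply $S$ to vectors coordinatewise. It attracts to $\rho\mathbb Z$ and repels from $\rho/2+\rho\mathbb Z$.

Define $U$ on $[t_j,t_{j+1})$ in four phases. Below, $v$ ranges over level $j$ and $v'$ over level $j+1$.

| Phase | Range of $(t-t_j)/h$ | $U(t,x,z)$ |
|---|---|---|
| Release | $[0,\mu)$ | $0$ |
| Capture | $[\mu,1/3)$ | $\sum_v\chi_v\,\chi\big(\tfrac{z-\phi_v}{M\rho}\big)\,S(z-\phi_v-\omega_j)$ |
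| Transport | $[1/3,2/3)$ | $\sum_{e=(v,y)}\chi_v\,\chi\big(\tfrac{z-\gamma_e}{2s}\big)\,H(z-\gamma_e)$ |
| Centering | $[2/3,1)$ | $\sum_{v'}\chi_{v'}\,\chi\big(\tfrac{z-\phi_{v'}}{M\rho}\big)\,H(z-\phi_{v'})$ |

At each time, the cutoffs of different summands have disjoint supports in $(x,z)$. Non-rivals are separated in $x$, and rivals are separated in $z$ by (9) and (10). Hence

$$\|U\|_\infty\le C\eta,\qquad\|\nabla_xU\|_\infty\le C\eta/w,\qquad\operatorname{Lip}_zU\le C\eta/s.$$

Interpolating between the first and third bounds gives

$$\|U\|_\alpha\le C\big(\eta+\eta/w+h^{\beta-\alpha(1+\beta+5\theta)}\big)\to0.\tag{13}$$

**Step 5: The dynamics.** Let $\dot Z=(V+U)(t,\xi_t,Z)$ with $Z_0=0$. We construct Borel sets $\mathcal K=E_0\supset E_1\supset\dots\supset E_J$ such that $\mathbb P(\xi\in E_j\setminus E_{j+1})\le C\mu h$. Each $\xi\in E_j$ will have followed a chain of edges through accurate states, ending at a state $v$ with

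$$|Z(t_j)-\phi_v(t_j)|\le s.$$

This holds for $j=0$. Assume it for some $j<J$, with the level-$j$ offsets and $U$ on $[0,t_j)$ already fixed. Write $r=Z-\phi_v$, $t^*=t_j+\mu h$ and $\zeta=\xi(t_j)-\pi_v(t_j)$.

*Release.* Since $\mu h\eta=\rho$, $s=o(\rho)$ and $\ell=o(\eta)$, estimates (5) and (6) give

$$|r(t^*)|\le(1+C_1)\rho,\qquad|r(t^*)-\Psi_v(\zeta)|\le\rho.\tag{14}$$

The vector $r(t^*)$ does not depend on $\omega_j$.

*Capture.* By (5), $\chi_v(t,\xi_t)=1$. While $|r|\le M\rho$, each coordinate $u=r^i-\omega_j^i$ satisfies $|\dot u-S(u)|\le a/10$. It therefore stays within $s/\sqrt k$ of the interval between consecutive points of $\rho\mathbb Z$ in which it started. By the choice of $M$, we have $|r|<M\rho$ throughout the phase.

Once $u$ is within $\rho/4$ of a point of $\rho\mathbb Z$, it comes within $s/\sqrt k$ of that point after a time at most $\rho/a=O(\mu h)$. It then stays there.

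Suppose instead that $u$ remains within $\rho/4$ of some $u^*\in\rho/2+\rho\mathbb Z$ throughout $[t^*,t^*+h/6]$. On this interval,

$$\dot u=\kappa(u-u^*)+f^i(t)+O(\rho),\qquad f(t)=V(t,\xi_t,\phi_v)-\dot\phi_v.$$

Since $\kappa$ is a constant multiple of $1/(\mu h)$, variation of constants yields

$$\Big|r^i(t^*)+\int_0^{h/6}e^{-\kappa t}f^i(t^*+t)\,dt-\omega_j^i-u^*\Big|\le\rho e^{-\kappa h/6}+\frac{C\rho}{\kappa}\le C\mu h\rho.\tag{15}$$

The first two terms on the left do not depend on $\omega_j$. For fixed $\xi$ and uniformly distributed $\omega_j$, the probability that (15) holds for some $i$ and $u^*$ is therefore at most $C\mu h$. By Fubini's theorem, we can fix $\omega_j$ so that the paths of $E_j$ satisfying (15) have probability at most $C\mu h$.

Remove those paths to obtain $E_{j+1}$. With this $\omega_j$, carry out Steps 2–4 on the current interval.

For $\xi\in E_{j+1}$, capture ends with $|r-y|\le s$ for some $y\in\omega_j+\rho\mathbb Z^k$ such that $|y-r(t^*)|\le\sqrt k\rho$. By (14),

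$$|y|\le M\rho,\qquad|y-\Psi_v(\zeta)|\le(1+\sqrt k)\rho.$$

Compare the minimizer $q_j$ with the point of $\eta\mathbb Z^d$ nearest to $\xi(t_j)$. Using both sides of (7), we obtain

$$(1-\lambda)\mu h\,|q_j-\xi(t_j)|\le\big(2(1+\sqrt k)+\sqrt d\big)\rho\le5\sqrt k\,\rho.$$

Thus $|q_j-\xi(t_j)|\le K\eta$. The successor $v'$ is accurate, so $e=(v,y)$ is an edge.

*Transport.* Initially $|Z-\gamma_e|\le s$. By (6) and (8), this distance decreases at rate at least $9a/10$ whenever it lies in $[s,2s]$. It therefore remains at most $s$.

*Centering.* Initially $|Z-\phi_{v'}|\le\rho+s$. By (6) for $v'$, this distance decreases at rate at least $9a/10$ while it exceeds $s$. That takes time $O(\mu h)$, so $|Z(t_{j+1})-\phi_{v'}(t_{j+1})|\le s$. The induction is complete.

**Step 6: Reading the archive.** The removed paths have total probability at most $CJ\mu h=CT\mu$. Hence $\mathbb P(\xi\in E_J)>1-\delta$ for small $h$.

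Suppose that two paths in $E_J$ have endpoints $(\xi_T,Z_T)$ within $\rho$ of each other. By (5), their final states are rivals. By (9), these states coincide, so the archives agree. Each archive entry is within $K\eta+\delta/8\le\delta/4$ of both paths at the corresponding multiple of $T/J_0$. The two paths are therefore uniformly within $\delta$.

It remains to make $U$ continuous in time. Multiply it by a continuous function of $t$ with values in $[0,1]$ that vanishes at the finitely many phase boundaries and equals one outside a set of small measure. The bound (13) is preserved. If that measure is small enough, Gronwall's lemma shows that every solution changes by at most $\rho/4$. The resulting field $F+U$ is a $\delta$-recorder with resolution $\rho/2$. ∎

**Remark 2.** Let $m=1$ and $\nu=\theta/(4d+4)$. The $\nu$-Hölder seminorm of $\nabla_xU$ in $x$ is at most $C\eta w^{-1-\nu}\le Ch^{\nu(1-\beta)}$, which tends to zero. Proposition 1, and hence Theorems 5 and 1, remain true if this seminorm is required to be finite in $\mathcal E$ and is added to the norm.

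### A.2 Proof of Theorem 5

Let $F$ be a $2^{-i}$-recorder with resolution $\varrho$ and Lipschitz constant $L$ in $z$. Consider the open ball in $\mathcal U_\alpha$ centered at $F$ with radius

$$\min(2^{-i},\varrho/2)\big/\big(Te^{LT}\big).$$

Let $O_i$ be the union of these balls over all $2^{-i}$-recorders. It is open, and it is dense by Proposition 1.

Fix $F_*\in\bigcap_iO_i$. For each $i$, let $F_i$, with resolution $\varrho_i$, be the center of one of these balls containing $F_*$. Solutions for $F_*$ exist by Peano's theorem. By Gronwall's lemma, each of them is uniformly within $\min(2^{-i},\varrho_i/2)$ of the solution for $F_i$ with the same data. Hence the solution is unique, and the solution map is a uniform limit of continuous maps. This proves part 1.

Let $E^i$ be the set of paths associated with $F_i$ in Definition 2. By the Borel–Cantelli lemma, $E=\liminf_iE^i$ has full probability. Suppose that two paths in $E$ have the same endpoint under $F_*$. Their endpoints under $F_i$ are then within $\varrho_i$, so the paths are within $2^{-i}$ for all large $i$.

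Thus $\xi\mapsto(\xi_T,Z_T)$ is injective on the Borel set $E$. By the Lusin–Souslin theorem, its image and its inverse are Borel. ∎

## Appendix B. Proofs of the Theorems in Section 4

### B.1 Proofs of Theorems 1 and 3

For Theorem 1, choose $\beta<1/2$ with $\alpha<\beta/(1+\beta)$, and then choose $\theta$ small. Apply Theorem 5 with $\xi=B$ and $k=d$. Part 1 gives strong existence and pathwise uniqueness. It also expresses the solution after time $t$ as a continuous function of $X_t$ and the later Brownian increments, which gives the Markov property. Part 2 is total recall.

For Theorem 3, take $d=1$, $\theta=1$ and $\beta=m-3/4$, where $m\ge2$ is the least integer with $\alpha(\beta+6)<\beta$. Put $k=3m(m+1)+1$. Let $[x]$ denote the truncation of $x$ to $[-e^T,e^T]$. Consider the following system, started from the origin:

$$dx^1=dB,\qquad dx^2=\tanh(x^1)\,dt,\qquad dx^{i+1}=[x^i]\,dt\quad(2\le i<m),$$

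$$dZ=\big(A[x^m]+F(t,[x^m],Z)\big)\,dt.$$

Since $|x_t^i|\le t^{i-1}/(i-1)!$ for $i\ge2$, the truncations are inactive. The input $\xi=x^m$ has $(m-1)$st derivative $\tanh B$. It therefore satisfies Assumption 1 and determines $B$.

Take $F$ from Theorem 5. The drift is bounded, continuous and $\alpha$-Hölder in space, and $n=m+k=O((1-\alpha)^{-2})$. The remaining claims follow as for Theorem 1. ∎

### B.2 Proof of Theorem 2

We first treat a drift that does not depend on $z$.

**Lemma 1.** *Let $f:[0,h]\times\mathbb R^d\to\mathbb R^d$ be Borel. Suppose that $f(t,x)-x$ is bounded and $\lambda$-Lipschitz in $x$, with $\lambda<1$. Then $Q=\int_0^hf(t,B_t)\,dt$ satisfies*

$$\|\mathcal L(B_h,Q+\zeta)-\mathcal L(B_h,Q)\|_{\mathrm{TV}}\le C(d,\lambda)\,h^{-3/2}|\zeta|,\qquad\zeta\in\mathbb R^d.$$

*Proof.* By Brownian scaling, take $h=1$. By mollification and lower semicontinuity of total variation, assume that $f$ is smooth in $x$ with bounded derivatives.

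We need the second-moment case of Davie's estimate. If $g$ is bounded and Borel, and smooth in $x$ with bounded derivatives, then

$$\mathbb E I^2\le C\|g\|_\infty^2,\qquad I=\int_0^1\partial_{x_i}g(t,B_t)\,dt.\tag{16}$$

To verify this, set $v(s,x)=\int_s^1\mathbb E\,\partial_{x_i}g(t,x+B_{t-s})\,dt$. Then $|v|\le2\|g\|_\infty$ and $I=v(0,0)+\int_0^1\nabla v(s,B_s)\,dB_s$. The Markov property and Gaussian integration by parts give

$$\mathbb EI^2=2\int_0^1\mathbb E[v\,\partial_{x_i}g]\,ds=2\int_0^1\mathbb E\Big[gv\frac{B_s^i}{s}-g\,\partial_{x_i}v\Big]ds\le C\|g\|_\infty^2+2\|g\|_\infty(\mathbb EI^2)^{1/2},$$

with all functions evaluated at $(s,B_s)$. This proves (16).

Let $\partial_i$ denote differentiation along the Cameron–Martin path $t(1-t)e_i$, so that $\partial_iB_1=0$. The matrix with columns $\partial_iQ$ is

$$M=\int_0^1t(1-t)\nabla f(t,B_t)\,dt.$$

It satisfies $\|6M-\mathrm{Id}\|\le\lambda$, so $\|M^{-1}\|\le6/(1-\lambda)$. By (16), $\mathbb E\|\partial_iM\|\le C$. For $\varphi\in C_b^1$, integration by parts on Wiener space gives

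$$\mathbb E\,\partial_{z_j}\varphi(B_1,Q)=\sum_i\mathbb E\Big[\varphi(B_1,Q)\Big((M^{-1})_{ij}\int_0^1(1-2t)\,dB_t^i-\partial_i(M^{-1})_{ij}\Big)\Big].$$

The right side is bounded in absolute value by $C\|\varphi\|_\infty$. Apply this to translates of $\varphi$ and integrate along the segment from $0$ to $\zeta$. ∎

*Proof of Theorem 2.* Conditionally on $\mathcal F_t(X)$, a weak solution is almost surely a weak solution started from $X_t$. It therefore suffices to show that any weak solution, from any deterministic initial time before $T$ and any state, has an absolutely continuous law $\nu$ at time $T$.

Put $V=x+F$. For small $h$, let $V^h$ be obtained by mollifying $F$ in $z$ at scale $h^{3/2}$. On $[T-h,T]$, solve

$$\dot{\bar z}=V^h(t,\xi_{T-h},\bar z),\qquad\bar z_{T-h}=Z_{T-h}.$$

With suprema over this interval, $\Delta=\sup|Z-\bar z|$ satisfies

$$\Delta\le Ch\big(\sup|\xi_t-\xi_{T-h}|+\Delta^\alpha+h^{3\alpha/2}\big).$$

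Young's inequality gives $Ch\Delta^\alpha\le\Delta/2+C'h^{1/(1-\alpha)}$. Since $\alpha>1/3$, it follows that $\mathbb E\Delta\le Ch^{3/2}$.

Set $Z^h=Z_{T-h}+\int_{T-h}^TV(t,\xi_t,\bar z_t)\,dt$ and $c=(3\alpha-1)/4>0$. Then

$$\mathbb E|Z_T-Z^h|\le Ch\,\mathbb E\Delta^\alpha\le Ch^{3/2+2c}.$$

Let $\nu^h=\mathcal L(\xi_T,Z^h)$. A subscript $r$ denotes convolution in $z$ with the centered Gaussian of covariance $r^2\mathrm{Id}$. The last bound, and Lemma 1 applied conditionally on $\mathcal F_{T-h}(X)$, give

$$\|\nu_r-\nu_r^h\|_{\mathrm{TV}}\le Ch^{3/2+2c}/r,\qquad\|\nu_r^h-\nu^h\|_{\mathrm{TV}}\le Crh^{-3/2}.$$

For $r=h^{3/2+c}$, both $\nu_r$ and $\nu_{r/2}$ are within $Ch^c$ of $\nu^h$. Hence $(\nu_{2^{-i}})_i$ is Cauchy in total variation, and its limit is $\nu$. Each $\nu_r$ is absolutely continuous because $\xi_T$ has a density. So $\nu$ is absolutely continuous.

It follows that $\mathcal L(X_{[0,t]},X_T)$ has a density with respect to a product measure. It is therefore absolutely continuous with respect to the product of its marginals. This property survives applying $G$ to the second variable. Disintegrating in $Y$, along a sequence $t\uparrow T$, gives (AC). Finally, (AC) excludes total recall, since the law of $B_{[0,t]}$ has no atoms. ∎

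### B.3 Proof of Theorem 4

We use the following facts from Nualart (2006, Theorem 2.2.1). Each coordinate of $X_t$ belongs to $\mathbb D^{1,p}$ for every $p<\infty$. The derivative $D_rX_t$ vanishes for $r>t$. For $t\ge r$, it solves a homogeneous linear SDE with bounded adapted coefficients and initial value $\sigma(r,X_r)$. Consequently, for a.e. $r$,

$$\mathbb E|D_rX_t-\sigma(r,X_r)|^2\le C(t-r),\qquad D_rX_T=0\ \text{ a.s. on }\{\sigma(r,X_r)=0\}.\tag{17}$$

Suppose that $X$ has total recall, and put $Y=X_T$. Let $q$ be the essential supremum of the dimension of the span of $DY^1,\dots,DY^n$ in $\mathfrak H=L^2([0,T];\mathbb R^d)$. If $q=0$, then $Y$ is constant and $X$ is deterministic. Hence $q\ge1$. After relabeling, $DY^1,\dots,DY^q$ are linearly independent on an event $\Omega_0$ of positive probability.

*A divergence-free field.* Fix elements $e_0,\dots,e_q$ of an orthonormal basis of $\mathfrak H$, and write $\partial_i=\langle D\,\cdot\,,e_i\rangle$. For $\Theta\in\bigcap_p\mathbb D^{1,p}$, set

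$$\mathcal J(\Theta)=\det\big(\partial_i\Theta,\partial_iY^1,\dots,\partial_iY^q\big)_{0\le i\le q}=\sum_iv_i\,\partial_i\Theta,\qquad\Xi=\sum_iv_i\int_0^Te_i\,dB,$$

where the $v_i$ are the cofactors of the first column. If the $Y^j$ are replaced by smooth cylindrical variables, the Piola identity gives $\sum_i\partial_iv_i=0$. Gaussian integration by parts then gives

$$\mathbb E\,\mathcal J(\Theta)=\mathbb E[\Theta\,\Xi].\tag{18}$$

By approximation in $\mathbb D^{1,q+2}$, this identity holds for $Y$ itself.

Maximality of $q$ gives $\mathcal J(Y^j)=0$ for every $j$. Hence $\mathcal J(\varphi(Y))=0$ for $\varphi\in C_b^1$. For a bounded smooth cylindrical variable $g$, apply (18) to $\Theta=\varphi(Y)g$. Since $\varphi$ is arbitrary,

$$\mathbb E[\mathcal J(g)-g\Xi\mid Y]=0.$$

Now let $\Theta$ be a coordinate of $X_t$. By total recall it is a function of $Y$, so

$$\mathbb E[g\,\mathcal J(\Theta)]=\mathbb E[\mathcal J(g\Theta)-\Theta\,\mathcal J(g)]=\mathbb E\big[\Theta\,(g\Xi-\mathcal J(g))\big]=0.$$

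Thus $\mathcal J(\Theta)=0$ almost surely. Varying the basis elements shows that, almost surely on $\Omega_0$,

$$DX_t^j\in\operatorname{span}(DY^1,\dots,DY^q)\qquad\text{for all }j\text{ and all }t\in T\mathbb Q\cap[0,T].\tag{19}$$

*The contradiction.* Divide $[0,T]$ into $J$ equal intervals $(t_{i-1},t_i]$. Call the $i$th interval *active* if $DX_{t_i}$ does not vanish on it. Since $DX_{t_i}$ vanishes after $t_i$, distinct active intervals provide linearly independent elements of $\mathfrak H$. By (19), at most $q$ intervals are active on $\Omega_0$.

Define $\Sigma_r^J=D_rX_{t_i}$ for $r\in(t_{i-1},t_i]$. On $\Omega_0$, this function is supported on a set of length at most $qT/J$. By (17), it converges to $\sigma(r,X_r)$ in $L^2(dr\otimes d\mathbb P)$ as $J\to\infty$. Therefore $\sigma(r,X_r)=0$ a.e. on $[0,T]\times\Omega_0$.

The second part of (17) now gives $DY=0$ almost surely on $\Omega_0$. This contradicts $q\ge1$. ∎
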